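# LIMITS ON THE GLOBAL DIRECTION SEARCH IN A DIRECT SEARCH QUASI-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

Price's nonsmooth quasi-Newton method samples directions at random and searches along the best one found. It is shown that making this sampling more thorough destroys convergence. Consider the method with its published parameter values, no stopping conditions, and a budget of $m_k$ random samples at iteration $k$. On locally Lipschitz functions of $n\ge2$ variables with bounded level sets, almost sure Clarke stationarity of every cluster point is guaranteed if and only if $\{m_k\}$ is bounded. It is guaranteed for some cluster point if and only if $\sum_k a^{m_k}=\infty$ for every $a>0$. For convex functions in this class, budgets up to $\log_2k$ are safe, while budgets of $1.2\log_2k$ can fail in three variables. With an exact direction search, the method fails on a maximum of three linear functions and one quadratic from every initial point outside a ball.

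*Mathematics subject classification*: 65K05, 90C56.

*Keywords and phrases*: derivative free, random search, Clarke generalized derivative, counterexample, lower bound.

## 1. Introduction

Direct search methods for nonsmooth optimization usually obtain Clarke stationarity by looking, asymptotically, in all directions. The directions may be tied to a mesh [4], or combined with a line search [7, 11]. When they are drawn at random, one expects that drawing more of them per iteration costs function evaluations but does no other harm.

The nonsmooth quasi-Newton (NSQN) method of Price [12] treats the choice of direction as a global optimization problem. When its quasi-Newton and frame steps stall, it applies a hyperspherical variant (HARS) of accelerated random search [1] on a small sphere around the iterate. A forward tracking ray search is then made along the best direction found. Price's main result [12, Corollary 3.7] is that cluster points of the iterates are almost surely Clarke stationary.

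This paper asks how far the global direction search can be strengthened before that result is lost. The problem is

$$\text{minimize } f(x),\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1.1}$$

where $f$ is locally Lipschitz and has bounded level sets. Stopping conditions are removed, as in Price's analysis. His budget of $4n+20$ random samples per search is replaced by a prescribed sequence $\{m_k\}$. With the published values of the other parameters, we prove the following.

1. Almost sure stationarity of every cluster point holds for all such problems if and only if $\{m_k\}$ is bounded.
2. Almost sure stationarity of some cluster point holds for all such problems if and only if $\sum_ka^{m_k}=\infty$ for every $a>0$. For nondecreasing budgets this means $\liminf m_k/\log k=0$.
3. With a constant budget $m$, the worst-case expected number of iterations needed to exploit a direction of uniform slope $-\epsilon$ has exact order $\epsilon^{-m(n-1)}$ as $\epsilon\to0$. Corollary 3.4 and Theorem 4.4 make this precise.
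4. For convex $f$, the condition $\sum_k2^{-m_k}=\infty$ suffices. It is close to necessary: in three variables, budgets $m_k\ge\frac65\log_2k$ fail with positive probability, and an exact global search fails with certainty.

The nonconvergence examples fail from open sets of initial points. There is a limit to the damage. For any budgets, the Clarke residual at every cluster point is almost surely at most the method's sufficient descent constant $\tau$, so the examples have descent slopes smaller than $\tau$.

The cause is that HARS ranks directions by a single short step. A direction giving sustained descent can be displaced by one which is steeper at first, but soon blocked. This also affects the proof of [12, Corollary 3.7]. That proof bounds the probability of searching along a good direction from below by the probability of sampling one, and our examples show that this bound is false. Theorem 3.5(a) recovers Price's conclusion for (1.1), using the fact that his budget is bounded.

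The closest earlier work is that of Audet [3], who showed by examples that the convergence theory of pattern search is tight, and of Huang and Zhang [9]. The latter show that probabilistic direct search [8] fails when it uses too *few* random directions. The thresholds here run the other way. Palmieri et al. [11] accept the first direction which passes a descent test, and sampling contributes a factor $\epsilon^{-(n-1)}$ to their complexity bound. Result 3 shows that the selection rule of NSQN multiplies this exponent by $m$.

Two known ideas are used in the examples. Prescribing a quasi-Newton orbit and then fitting a function to it follows Mascarenhas [10] and Dai [6]. Zigzagging across a convex kink goes back to Wolfe [13]; see also [2]. Xie [14] has recently given convex counterexamples for the BFGS method with an Armijo–Wolfe line search. The methods in those papers have no global direction search to be overcome.

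The next section states the algorithm. Section 3 gives sufficient conditions on the budgets, and Section 4 shows that the conditions for Lipschitz functions are necessary. The convex example is in Section 5, and Section 6 concludes.

## 2. The NSQN algorithm

The parameters are an initial frame size $h_1>0$, an expansion factor $\beta>1$, and constants $\tau,\tau_{\min}>0$. Our $\tau$ is called $\tau_{\rm acc}$ in [12]. We write $f_k=f(x_k)$, $e_i$ for the coordinate vectors, and $\mathcal B_\delta(x)$ for an open ball. Arithmetic is exact.

**2.1. The main iteration.** A *forward search* along $p$ evaluates $f(x_k+\alpha p)$ for $\alpha=1,\beta,\beta^2,\dots$. It halts at the first value which is not below its predecessor, the first predecessor being $f_k$.

**Algorithm 1: iteration $k$ of NSQN.**

1. Evaluate $f$ on the frame $x_k\pm h_ke_i$. Form the central difference gradient $g_k$, and let $x_k+h_kw_k$ be the lowest frame point.
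2. If $k=1$, let $B_1$ be diagonal, each entry being the larger of $10^{-4}$ and the corresponding second difference quotient. Otherwise obtain $B_k$ by the BFGS update with $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$. Keep $B_k=B_{k-1}$ instead if $y^Ts\le0$, or if the $LDL^T$ factorization of the updated matrix has a pivot below $10^{-12}$.
3. Let $p_k=-B_k^{-1}g_k$. Search forward along $p_k$ if $f(x_k+p_k)<f_k$, and backtrack along it otherwise. If $f$ is reduced by more than $\max(\tau_{\min},\tau h_k)$, go to Step 6.
4. Search forward along $h_kw_k$. If $f$ is reduced by more than the same amount, go to Step 6.
5. Obtain a unit vector $v_k$ from Algorithm 2, and search forward along $h_kv_k$.
6. Let $x_{k+1}$ be the lowest known point. If $f_{k+1}\ge f_k-\tau h_k$ or $\|x_{k+1}-x_k\|<h_k/3$, put $h_{k+1}=4h_k/5$. Otherwise put $h_{k+1}=3h_k/2$ if the step had $\alpha>100$ and length above $2h_k$, and $h_{k+1}=h_k$ if not.

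The search in Step 4 starts from the frame point, as in the proofs in [12, Section 3]. Backtracking is assumed to use finitely many trials; its details play no role.

**2.2. The global direction search.** Let $\phi(v)=(f(x_k+h_kv)-f_k)/h_k$ for unit vectors $v$. The budgets $m_k\ge2$ are fixed in advance, and all random draws are independent and uniform on the unit sphere.

**Algorithm 2: HARS with budget $m_k$.** Draw a control point $c$ and put $\sigma=1$. Repeat the following at most $m_k-1$ times, and then return $v_k=c$.

1. Draw $q$, and let $\theta$ be its angle with $c$. The *trial point* $w$ lies on the arc from $c$ to $q$, at angle $\sigma\theta$ from $c$.
2. If $\phi(w)<\phi(c)$, replace $c$ by the better of $w$ and $-w$.
3. If $c$ changed or $\sigma<10^{-8}$, put $\sigma=1$. Otherwise divide $\sigma$ by $\sqrt2$.
4. If $\phi(c)<-\tau$, return $v_k=c$ at once.

Thus $\sigma$ takes the 55 values $\sigma_j=2^{-j/2}$, $0\le j\le54$. Let $\mu(r)$ be the probability of a spherical cap of angular radius $r$. For $0<r\le\pi$, the ratio $\mu(r)/r^{n-1}$ lies between positive constants depending only on $n$.

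## 3. Convergence

The parameters are arbitrary in this section. We use the Clarke derivative

$$f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t .$$

It is upper semicontinuous in $x$, and is $L$-Lipschitz in $v$ when $f$ is $L$-Lipschitz near $x$ [5, Proposition 2.1.1]. The *Clarke residual* at $x$ is $-\min_{\|v\|\le1}f^\circ(x;v)$. The point $x$ is Clarke stationary when this is zero.

**Assumption 3.1.** The function $f$ is locally Lipschitz, and each set $\{x: f(x)\le c\}$ is bounded.

Under this assumption all forward searches terminate, and $\{x_k\}$ and $\{f_k\}$ are bounded.

**Proposition 3.2.** *The frame sizes tend to zero, and Step 5 is executed in all but finitely many iterations.*

*Proof.* If $h_k$ is not reduced, then $f_k-f_{k+1}>\tau h_k$. In every case, therefore,
$$h_{k+1}\le\tfrac45h_k+\tfrac7{10}(f_k-f_{k+1})/\tau ,$$
and summing gives $\sum h_k<\infty$. Each iteration which skips Step 5 lowers $f$ by more than $\tau_{\min}$. □

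Call iteration $k$ *$(\delta,\epsilon,L)$-sloped* if it reaches Step 5, $h_k\le\delta$, $f$ is $L$-Lipschitz on $\mathcal B_\delta(x_k)$, and some unit vector $d$ satisfies $f^\circ(y;d)\le-\epsilon$ throughout that ball. This property is decided before the random draws of iteration $k$. The next proposition bounds the chance that a direction near $d$ is both sampled and retained.

**Proposition 3.3.** *Conditionally on the past, a $(\delta,\epsilon,L)$-sloped iteration lowers $f$ by more than $\delta\epsilon/(2\beta)$ with probability at least $P_k$, where one may take*

(a) $P_k=\mu(\epsilon/2L)^{m_k}$ *in general;*

(b) $P_k=2^{1-m_k}\mu(\epsilon/2L)$ *if $f$ is convex;*

(c) $P_k=\mu((\epsilon-\tau)/2L)^2$ *if $\epsilon>\tau$.*

*Proof.* Let $D$ be the cap of radius $\epsilon/2L\le1/2$ about $d$. For $v\in D$ we have $f^\circ(y;v)\le-\epsilon/2$ on the ball. Hence
$$t\mapsto f(x_k+tv)+\epsilon t/2\quad\text{is nonincreasing on }[-\delta,\delta]. \tag{3.1}$$
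A forward search along $h_kv$ therefore reaches a step length in $(\delta/\beta,\delta]$, which gives the stated decrease. It remains to bound the probability that $v_k\in D$.

(a) Suppose that all $m_k$ draws lie in $D$. If $c\in D$, then the trial point $w$ lies in $D$, since $D$ contains the arc between any two of its points. By (3.1), $\phi(w)<0<\phi(-w)$. Hence the control point stays in $D$.

(b) Suppose that the first control point $c$ lies in $D$. Write a trial point as $w=c\cos\vartheta+c'\sin\vartheta$ with $c'\perp c$. Its mirror image $\bar w=c\cos\vartheta-c'\sin\vartheta$ has the same distribution. Convexity and (3.1) give
$$\tfrac12\{f(x_k+h_kw)+f(x_k+h_k\bar w)\}\ge f(x_k+h_kc\cos\vartheta)\ge f(x_k+h_kc).$$
At most one of $w$ and $\bar w$ improves on $c$. Each trial thus leaves $c$ unchanged with conditional probability at least $1/2$.

(c) On the cap of radius $(\epsilon-\tau)/2L$ about $d$ we have $\phi<-\tau$. If the first two draws lie in this cap, then, as in (a), so does the control point after one trial. It is returned at once. □

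**Corollary 3.4.** *Fix $(\delta,\epsilon,L)$ and an applicable choice of $P_k$. Almost surely, the sum of $P_k$ over the sloped iterations is finite.*

*Let $I$ be an interval of length $\delta\epsilon/(2\beta)$, and let $N_I$ count the sloped iterations with $f_k\in I$. If $m_k=m$ for all $k$, then*
$$\mathbb E N_I\le (C_nL/\epsilon)^{m(n-1)}, \tag{3.2}$$
*where $C_n$ depends only on $n$.*

*Proof.* At most one iteration with $f_k\in I$ can lower $f$ by more than the length of $I$. Proposition 3.3 therefore gives
$$\mathbb E\sum_kP_k\,\mathbf 1\{k\text{ is sloped and }f_k\in I\}\le1 .$$
This yields (3.2). Covering $[\min f,f_1]$ by finitely many such intervals yields the first assertion. □

**Theorem 3.5.** *Under Assumption 3.1, each of the following holds almost surely.*

(a) *If $\{m_k\}$ is bounded, every cluster point of $\{x_k\}$ is Clarke stationary.*

(b) *If $\sum_ka^{m_k}=\infty$ for every $a>0$, some cluster point is Clarke stationary.*

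(c) *If $f$ is convex and $\sum_k2^{-m_k}=\infty$, then $f_k\to\min f$.*

(d) *For any budgets, every cluster point has Clarke residual at most $\tau$.*

*Proof.* Discard a null set, so that the first assertion of Corollary 3.4 holds for all rational triples and all applicable $P_k$. Let $x^*$ have residual greater than a rational $\epsilon>0$. By upper semicontinuity there are rational $\delta,L$ and a unit vector $d$ such that, on $\mathcal B_{2\delta}(x^*)$, the function $f$ is $L$-Lipschitz and $f^\circ(\cdot\,;d)\le-\epsilon$. By Proposition 3.2, every sufficiently late iteration with $x_k\in\mathcal B_\delta(x^*)$ is sloped.

If $x^*$ is a cluster point, there are infinitely many such iterations. With bounded budgets, the $P_k$ of Proposition 3.3(a) are bounded away from zero. When $\epsilon>\tau$, so are those of Proposition 3.3(c). Either case contradicts Corollary 3.4, proving (a) and (d).

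Now suppose that no cluster point is stationary. Finitely many of the balls $\mathcal B_\delta(x^*)$ cover the compact set of cluster points. With the least $\delta$ and $\epsilon$, and the greatest $L$, all late iterations are sloped. Hence $\sum_kP_k<\infty$, contrary to the hypothesis of (b) or (c). In the convex case a stationary cluster point is a minimizer, and monotonicity gives $f_k\to\min f$. □

## 4. Nonconvergence on Lipschitz functions

From here on the parameters have the values used in [12, Section 4]:
$$\beta=4,\qquad\tau=10^{-5},\qquad\tau_{\min}=10^{-10},\qquad h_1=10^{-6}. \tag{4.1}$$
Put $b=10^{-4}$. In both examples the frame sizes along the intended orbit are
$$h_k=(4/5)^{k-2}h_1\qquad(k\ge2), \tag{4.2}$$
and $h_k$ has this meaning in the constructions.

Proposition 3.3(a) requires every draw to be favourable. We now construct a function for which this is essentially unavoidable. Each iterate sits on a narrow ridge, which may slope gently downwards along its crest. Any direction not close to the crest is steeper at first, but leads into a trench. The quasi-Newton step meanwhile moves to the next ridge, which is lower than the trench.

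**4.1. The orbit.** Define the orthonormal vectors
$$e=(4e_1-3e_2)/5,\qquad d=(3e_1+4e_2)/5,$$
and let $\Pi$ be the orthogonal projection onto $d^\perp$. Put $\ell=1000h_1$ and $\lambda=\tau/4$.

Let $K\subset\{12,13,\dots\}$ be a possibly empty set whose elements differ by at least 10. For $k\ge2$, let $z_k=u_ke$, where
$$u_k=1000h_k-\begin{cases}2\ell&\text{if }k\in K,\\ \ell&\text{if }k-1\in K,\\0&\text{otherwise.}\end{cases}$$
The three groups lie in $(-2\ell,-1.8\ell]$, $(-\ell,-0.8\ell]$ and $(0,\ell]$, respectively. Hence
$$|u_j-u_k|\ge200\max(h_j,h_k)\qquad(j\ne k). \tag{4.3}$$

Put $s_k=u_{k+1}-u_k$. Then $u_k+4s_k-200h_k\in\{0,-8\ell,2\ell,3\ell\}$, and
$$|u_k+4s_k-u_j|\ge9h_k+h_j\qquad(j,k\ge2). \tag{4.4}$$
Indeed, the left side is at least $0.8\ell$ unless it equals $|200h_k-1000h_j|$. In that case (4.4) follows from $(4/5)^7>0.2097$ and $(4/5)^8<0.168$.

Next we prescribe the Hessian estimates. Let
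$$B(c)=c\,ee^T+b(I-ee^T),\qquad r_k=s_{k+1}/s_k .$$
We have $r_k=4/5$ except in the blocks $i-2\le k\le i+1$ with $i\in K$. In such a block, $r_{i-2}$ and $r_i$ are positive, while $r_{i-1}$ and $r_{i+1}$ lie in $(-1/2,0)$. Put $b_2=b$ and
$$b_{k+1}=\begin{cases}b_k/(1+r_k)&\text{if all pivots of }B(b_k/(1+r_k))\text{ are at least }10^{-12},\\ b_k&\text{otherwise.}\end{cases} \tag{4.5}$$

**Proposition 4.1.** *If $B_k=B(b_k)$, the step is $s_ke$, and the gradient estimates at its ends are $-b_ks_ke$ and $-b_{k+1}s_{k+1}e$, then Step 2 gives $B_{k+1}=B(b_{k+1})$. Moreover, $b_k|s_k|\le10^{-7}$ for all $k\ge2$.*

*Proof.* The $i$th pivot of a positive definite matrix $B$ is the minimum of $w^TBw$ subject to $w_i=1$ and $w_j=0$ for $j>i$. Hence the pivots of $B(c)$ are nondecreasing in $c>0$, and are at least $\min(b,c)$.

When $y^Ts>0$, the BFGS formula proposes $B(c)$ with $c=b_k-b_{k+1}r_k$. In the first case of (4.5), $c=b_{k+1}>0$ and the update is accepted. In the second, $c=b_k(1-r_k)\le b_k/(1+r_k)$. Then either $y^Ts\le0$ or the pivot test fails, so $B(b_k)$ is kept.

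For the bound, $r_k=4/5$ implies $b_{k+1}\le\max(5b_k/9,\,2\cdot10^{-12})$. At least six such indices immediately precede each block, and within a block $b_k$ grows by a factor of at most 4. By induction, $b_k\le10^{-4}$ for all $k$, and $b_{i-2}\le10^{-5}$ for $i\in K$. For $k=i-1,i,i+1$ we thus have $b_k\le4\cdot10^{-5}$ and $|s_k|\le2.2\ell$. All other steps satisfy $|s_k|\le0.2\ell$. □

**4.2. The function.** If $K$ is empty, let $\chi\equiv1$. Otherwise let $\chi(u)$ be 1 for $u\le-3\ell/2$, be 0 for $u\ge-5\ell/4$, and be linear in between. Call $k\ge2$ *exposed* if $\chi(u_k)=1$. Thus all indices are exposed when $K$ is empty, and otherwise exactly those in $K$ are.

Fix $0<\kappa\le1/100$. Put $\kappa_k=\kappa\chi(u_k)$ and $\gamma_k=-b_ks_k/\lambda$, so that $|\gamma_k|\le0.04$. Let $\omega_k$ be the odd continuous function which vanishes on $[0,2/5]$ and $[1,\infty)$, and interpolates linearly through the values
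$$\omega_k(3/5)=(3\gamma_k-4\kappa_k)/5,\qquad\omega_k(4/5)=(4\gamma_k+3\kappa_k)/5 .$$
It is 1-Lipschitz, and $|\omega_k(\xi)|\le\min(1/10,|\xi|/4)$. Writing $u=e^Tx$ and $t=d^Tx$, define
$$\psi(x)=\inf_{k\ge2}\Big\{9h_k+\big|\,\|\Pi(x-z_k)\|-h_k\big|\Big\},\qquad\omega(u)=\sum_{k\ge2}h_k\,\omega_k\Big(\frac{u-u_k}{h_k}\Big),$$
$$F(x)=\lambda\big\{\psi(x)+\omega(u)+\kappa\big(|t-\chi(u)|-\chi(u)\big)\big\}.$$
The terms of $\omega$ have disjoint supports by (4.3), so $\psi$ and $\omega$ are both 1-Lipschitz.

Finally, put $z_1=1100h_1e$. Using a fixed Lipschitz cutoff, let $f$ equal $1+\frac b2\|x-z_2\|^2$ on $\mathcal B_{2h_1}(z_1)$, and equal $F$ outside $\mathcal B_{3h_1}(z_1)$. Then $f$ is globally Lipschitz and has bounded level sets.

A run is *on the orbit* at iteration $k\ge2$ if $x_k=z_k$, $B_k=B(b_k)$, and the frame size is given by (4.2).

**Proposition 4.2.** *Every run with $x_1\in\mathcal B_{h_1}(z_1)$ is on the orbit at iteration 2. A run on the orbit at iteration $k$ executes Step 5. If $k$ is not exposed, the run stays on the orbit. If $k$ is exposed, it leaves with conditional probability at most $(C\kappa^{n-1})^{m_k}$, where $C$ depends only on $n$.*

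*Proof.* The $j$th term in $\psi$ is at least $\|\Pi(x-z_j)\|$. By (4.3), the $k$th term therefore attains the infimum when $\|\Pi(x-z_k)\|\le12h_k$. Hence $f(z_k)=10\lambda h_k$ and, for $\|\Pi w\|\le12$,
$$R_k(w):=\frac{f(z_k+h_kw)-f(z_k)}{\lambda h_k}=\big|\|\Pi w\|-1\big|-1+\omega_k(e^Tw)+T_k(w). \tag{4.6}$$
If $k$ is not exposed, $T_k(w)=\kappa|d^Tw|$. If $k$ is exposed, $T_k(w)\ge-\kappa d^Tw$, with equality for $\|w\|\le1$.

Taking odd parts in (4.6), the central difference gradient at $z_k$ is
$$\lambda\big(\omega_k(\tfrac45)-\tfrac35\kappa_k,\ -\omega_k(\tfrac35)-\tfrac45\kappa_k,\ 0,\dots,0\big)^T=\lambda\gamma_ke=-b_ks_ke. \tag{4.7}$$

*The first iteration.* The frame lies in the quadratic region, so $B_1=bI$ and $x_1+p_1=z_2$. The point $x_1+4p_1$ is within $3h_1$ of $700h_1e$. There $\psi\ge57h_1$ and $\omega=0$, so this point is higher than $z_2$. The decrease at $z_2$ passes the test in Step 3, giving $x_2=z_2$ and $h_2=h_1$. With $s=z_2-x_1$, equation (4.7) gives $y=b(200h_1e+s)$. Hence
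$$y^Ts\le bh_1^2(101^2-200\cdot99)<0,$$
and $B_2=bI=B(b_2)$.

*The quasi-Newton step.* On the orbit, (4.7) gives $p_k=s_ke$. Thus $x_k+p_k=z_{k+1}$, where $f$ equals $f_k-2\lambda h_k=8\lambda h_k$. By (4.4), $f(x_k+4p_k)\ge9\lambda h_k$, so the search halts. The decrease is $\tau h_k/2$, which fails the test in Step 3.

*The other searches.* By (4.6), $R_k>-2$ on the unit sphere. So the frame points and the HARS samples are all higher than $z_{k+1}$, and HARS never returns early.

Consider a forward search along $h_kv$, where $\|v\|=1$ and $\rho=\|\Pi v\|$. If $k$ is exposed, assume that $\rho\ge24\kappa$. If $\rho=0$, then $k$ is not exposed and the first trial gives no descent. Otherwise, let $\bar\alpha$ be the first power of 4 with $\bar\alpha\rho\ge3$, so that $\bar\alpha\rho<12$. For $0<\alpha\le\bar\alpha$ we have $T_k(\alpha v)\ge-1/2$. Hence
$$R_k(\alpha v)\ge-1.6\quad(0<\alpha\le\bar\alpha),\qquad R_k(\bar\alpha v)\ge0.4 .$$
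The search halts by $\alpha=\bar\alpha$, and all its points are higher than $z_{k+1}$.

Frame directions have $\rho\ge3/5$, so the test in Step 4 fails and Step 5 is executed. Unless $k$ is exposed and $\|\Pi v_k\|<24\kappa$, we obtain $x_{k+1}=z_{k+1}$ and the frame size is reduced. The run then stays on the orbit by Proposition 4.1 and (4.7).

*The probability of leaving.* Let $k$ be exposed. For unit vectors $v$,
$$-\tfrac54\|\Pi v\|-\kappa\le R_k(v)\le-\tfrac34\|\Pi v\|+\kappa .$$
If $\|\Pi v_k\|<24\kappa$, then $R_k(v_k)>-31\kappa$. Since $v_k$ is the best point sampled, the first control point and all $m_k-1$ trial points must then lie in
$$Z=\{v:\|v\|=1,\ \|\Pi v\|<43\kappa\}.$$
This set consists of two antipodal caps of radius $\zeta=\arcsin43\kappa$, so it also contains every control point.

The first draw lies in $Z$ with probability $2\mu(\zeta)$. If a control point and its trial point both lie in $Z$, then $\sigma\theta\le2\zeta$ or $\sigma\theta\ge\pi-2\zeta$. As $2^{-27}\le\sigma\le1$, this forces $\theta\le2^{28}\zeta$ or $\theta\ge\pi-2\zeta$. Each of the $m_k$ draws must therefore fall in a set of conditional probability at most $C\kappa^{n-1}$. □

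The converses of Theorem 3.5(a) and (b) now follow by choosing $K$.

**Theorem 4.3.** *Let $n\ge2$, assume (4.1), and let $0<\nu<1$. In each case below there is a globally Lipschitz $f$ with bounded level sets such that the conclusion holds with probability at least $1-\nu$, from every initial point in an open ball.*

(a) *If $\{m_k\}$ is unbounded, $\{x_k\}$ has a cluster point which is not Clarke stationary.*

(b) *If $\sum_ka^{m_k}<\infty$ for some $a>0$, then $\{x_k\}$ converges to a point which is not Clarke stationary.*

*Proof.* For (a), choose $K=\{k_1<k_2<\cdots\}$ with the required spacing and $m_{k_j}\ge j$. For (b), take $K$ empty. The probability of ever leaving the orbit is at most
$$\sum_{k\text{ exposed}}(C\kappa^{n-1})^{m_k}.$$
In both cases this tends to zero with $\kappa$, by dominated convergence.

In (a), the orbit has the cluster point $x^*=-2\ell e$. In (b), it converges to $x^*=0$. Near $x^*$ we have $f=F$, $\chi=1$ and $t<1$, while $\psi$ and $\omega$ are constant along $d$. Hence $f^\circ(x^*;d)=-\lambda\kappa<0$. □

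The same function shows that the exponent in (3.2) is exact.

**Theorem 4.4.** *Let $n\ge2$ and $m_k=m$ for all $k$. Assume (4.1), and put $\delta=50h_1$ and $L=\tau$. For every sufficiently small $\epsilon>0$, there are a function satisfying Assumption 3.1 and an interval $I$ of length $\delta\epsilon/(2\beta)$ such that*
$$\mathbb EN_I\ge\tfrac12(c_nL/\epsilon)^{m(n-1)}$$
*from every initial point in an open ball. Here $c_n>0$ depends only on $n$.*

*Proof.* Take $K$ empty, $\kappa=\epsilon/\lambda=4\epsilon/L$ and $I=[0,\delta\epsilon/8]$. For $k\ge2$ we have $f=F$ on $\mathcal B_\delta(z_k)$. There $f$ is $L$-Lipschitz and has slope $-\epsilon$ along $d$. Every iteration on the orbit is thus sloped. Also $f(z_k)\in I$ for all $k\ge k_0$, where $k_0=O(\log(1/\epsilon))$.

Put $P=(C\kappa^{n-1})^m$. For small $\epsilon$ we have $k_0P\le1/2$, and Proposition 4.2 gives
$$\mathbb EN_I\ge\sum_{k\ge k_0}(1-P)^{k-2}\ge\frac1{2P}.\qquad\square$$

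For the published budget, the exponent is $(4n+20)(n-1)$.

## 5. Nonconvergence on a convex function

Let $n=3$ and retain (4.1) and (4.2). We now put $\lambda=\tau/20$, $\ell_k=16h_k/9$, and
$$A_1=(3,-1,2)^T,\qquad A_2=(-1,3,2)^T,\qquad A_3=(1,1,-10)^T.$$
For $k\ge2$, let $z_k=\ell_k(25,20,0)^T$ when $k$ is even, and $z_k=\ell_k(20,25,0)^T$ when $k$ is odd. The objective is
$$f(x)=\lambda\max\big\{A_1^Tx,\ A_2^Tx,\ A_3^Tx,\ 100(\|x-z_2\|^2-1)\big\}. \tag{5.1}$$
It is convex and satisfies Assumption 3.1. The origin is not a minimizer, since $f(0)=0>f(-\frac12,-\frac12,0)$.

The quadratic sends the first step to $z_2$. The frame searches then zigzag between the first two linear pieces. The third piece is never active on a frame, but it blocks both the quasi-Newton direction and the directions close to steepest descent. All gradient estimates along the orbit are exact.

**Proposition 5.1.** *Let $\|x_1-z_2\|\ge2$. Then $x_2=z_2$, and the run follows $x_k=z_k$ with frame sizes (4.2) for as long as Step 5 returns directions with $A_3^Tv_k\ge0$. On the closed ball of radius $h_k$ about $z_k$ we have $f(x)=\lambda A_i^Tx$, where $i=1$ for even $k$ and $i=2$ for odd $k$.*

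*Proof.* At $z_k$, the $i$th linear piece equals $55\ell_k$, the other of the first two equals $35\ell_k$, and the third equals $45\ell_k$. The quadratic is negative nearby. Since $h_k=9\ell_k/16$ and $\|A_i-A_j\|<13$, the last assertion follows. In particular, the gradient estimate at $z_k$ is $\lambda A_i$.

*The first iteration.* At distance $r\ge1.9$ from $z_2$, the linear pieces are at most $11(r+1)<100(r^2-1)$. Thus $f$ is quadratic on the first frame, with Hessian $200\lambda I=bI$. Hence $B_1=bI$ and $x_1+p_1=z_2$. The point $x_1+4p_1$ is higher, and the decrease at $z_2$ passes the test in Step 3. So $x_2=z_2$ and $h_2=h_1$.

*The matrices.* Put $G_k=bB_k^{-1}$. An accepted update has the form
$$G_{k+1}=V^TG_kV+b\,\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts}.$$
In the first update, $y=b\|s\|(\hat s+\xi)$, where $\hat s=s/\|s\|$ and $\|\xi\|\le\sqrt{14}/400<0.01$. Put $\eta=\hat s^T\xi$ and $w=(\xi-\eta\hat s)/(1+\eta)$. Then
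$$G_2-I=-(w\hat s^T+\hat sw^T)+\Big(\|w\|^2-\frac\eta{1+\eta}\Big)\hat s\hat s^T .$$
Since $w\perp\hat s$, the first term has norm $\|w\|$, and so $\|G_2-I\|<0.03$.

The step from $z_k$ to $z_{k+1}$ is $s=-16h_ke_i$, with $y=\lambda(A_{3-i}-A_i)$. Therefore
$$G_{k+1}=V_i^TG_kV_i+800h_ke_ie_i^T,$$
where
$$V_1w=(0,w_1+w_2,w_3)^T,\qquad V_2w=(w_1+w_2,0,w_3)^T .$$
These matrices satisfy $V_iV_j=V_i$ and $\|V_i\|^2=2$. Along the orbit, for $k\ge3$, it follows that
$$G_k=V_1^TG_2V_1+E_k,\qquad\|E_k\|\le1600\sum_{j\ge2}h_j=0.008 .$$
Thus $\|G_k\|<3$ for all $k\ge2$. Every pivot of $B_k$ exceeds $b/3$, so all these updates are indeed accepted.

For $i=1,2$ we have $A_3^TA_i=-18$ and $(V_1A_3)^TV_1A_i=-16$. In both cases the product of the norms of the two vectors is below 40. Hence
$$A_3^TG_kA_i\le-16+40(0.03+0.008)<0 .$$
As $p_k=-(\lambda/b)G_kA_i$, we obtain $A_3^Tp_k>0$.

*The searches.* On any ray from $z_k$ whose direction $p$ satisfies $A_3^Tp\ge0$, the third piece gives $f\ge45\lambda\ell_k$. This covers the rays in Steps 3 and 5. On the sphere of radius $h_k$ about $z_k$ we have $f>52\lambda\ell_k$.

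The best frame direction is $-e_i$. At $\alpha=1,4,16,64$, the search in Step 4 finds
$$\frac f{\lambda\ell_k}=53\tfrac5{16},\quad48\tfrac14,\quad44,\quad71 .$$
The third of these points is $z_{k+1}$, which is therefore the lowest known point. The decrease is $11\lambda\ell_k<\tau h_k$. Hence no step is skipped and the frame size is reduced, completing the induction. □

To escape, HARS must return a poor answer to a linear problem on the sphere. The next proposition shows that the chance of this decays almost as fast as Proposition 3.3(b) allows.

**Proposition 5.2.** *There is a constant $C'$ such that, at each point of this orbit,*
$$\Pr(A_3^Tv_k<0)\le C'\,2^{-46m_k/55}.$$
*This probability is also bounded away from 1, uniformly in $k$ and $m_k$.*

*Proof.* Put $v^*=-A_i/\sqrt{14}$ and $Q(v)=v^Tv^*$. Then $\phi=-\sqrt{14}\,\lambda Q>-\tau$. So HARS uses its whole budget, and $Q(c)$ never decreases.

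Let $Q_0=2/\sqrt5$. The cosine of the angle between $A_3$ and $v^*$ is $18/\sqrt{1428}>1/\sqrt5$. Hence $Q(v)>Q_0$ implies $A_3^Tv>0$. The first draw satisfies $Q>Q_0$ with a fixed positive probability, which proves the last assertion.

Suppose that $Q=Q(c)\le Q_0$ and $\sigma=\sigma_j$. The trial point satisfies
$$Q(w)=Q\cos\vartheta+U\sqrt{1-Q^2}\,\sin\vartheta, \tag{5.2}$$
where $\vartheta=\sigma_j\theta$ and $U$ is the cosine of an independent uniform angle. If $Q=-1$, the trial almost surely improves on $c$. Otherwise a failure to improve implies $U\le2\tan(\vartheta/2)$.

For $x\ge0$ we have $\Pr(U\le x)\le(1+x)/2$. For $\sigma\le1/4$, convexity of the tangent gives $\tan(\sigma\pi/2)\le4\sigma\tan(\pi/8)\le5\sigma/3$. So the trial fails with probability at most
$$\pi_j=\begin{cases}1&\text{if }0\le j\le3,\\ \frac12(1+\frac{10}3\sigma_j)&\text{if }4\le j\le54.\end{cases}$$
Since $\frac{10}3\sum_{j\ge4}\sigma_j<3$, we have $\prod_j\pi_j<2^{-51}\exp(3)<2^{-46}$. The geometric mean $a_0$ of the $\pi_j$ is therefore less than $a_1=2^{-46/55}$.

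Choose weights $W_j>0$, indexed modulo 55, with $\pi_jW_{j+1}=a_0W_j$. For $\Lambda>0$, define
$$M=W_j\exp(-\Lambda Q(c))\,\mathbf 1\{Q(c)\le Q_0\}.$$
A failure advances $j$ by one modulo 55. A success resets $j$ to 0 and raises $Q(c)$ to at least $Q(w)$. After one trial, the conditional expectation of $M$ is thus at most
$$M\Big(a_0+\frac{W_0}{W_j}\,\mathbb E\exp\big(-\Lambda|Q(w)-Q(c)|\big)\Big).$$
By (5.2), the expectation here is a continuous function of $Q(c)\in[-1,Q_0]$. It decreases to zero as $\Lambda\to\infty$, because $Q(w)\ne Q(c)$ almost surely. By Dini's theorem the convergence is uniform. We may therefore fix $\Lambda$ so that the bracket is at most $a_1$ for every $j$.

After $m_k-1$ trials, $\mathbb EM\le a_1^{m_k-1}\exp(\Lambda)\max_jW_j$. On the event $Q(v_k)\le Q_0$ we have $M\ge\exp(-\Lambda)\min_jW_j$. Markov's inequality gives the result. □

**Theorem 5.3.** *Apply NSQN with the parameters (4.1) to the convex function (5.1), from any $x_1$ with $\|x_1-z_2\|\ge2$.*

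(a) *If $\sum_k2^{-46m_k/55}<\infty$, then with positive probability the iterates converge to the origin, which is not a minimizer. This holds in particular if $m_k\ge\frac65\log_2k$ for all large $k$.*

(b) *If HARS is replaced by exact minimization of $\phi$ over the unit sphere, the iterates always converge to the origin.*

*Proof.* By Propositions 5.1 and 5.2, the conditional probabilities of leaving the orbit in (a) have upper bounds which are summable and bounded away from 1. The product of their complements is positive. For the particular case, note that $2^{-46m_k/55}\le k^{-276/275}$. In (b), the search returns $v^*$, and $A_3^Tv^*>0$. □

## 6. Conclusion

The convergence of NSQN depends on its global direction search sometimes missing the best direction. For locally Lipschitz functions with bounded level sets, Theorems 3.5 and 4.3 determine exactly which budgets guarantee stationarity of all cluster points, and which guarantee it for some cluster point. Corollary 3.4 and Theorem 4.4 give the exact exponent of the delay caused by a fixed budget. For convex functions of three variables and budgets $m_k\sim c\log_2k$, the critical value of $c$ lies in $[1,6/5]$. Its exact value is not determined here.

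These are worst-case results in exact arithmetic. We do not claim that the examples survive perturbation of $f$, and they do not contradict the numerical experience reported in [12].

There is a simple remedy. If Step 5 also searches forward along the first random draw of HARS, the proof of Proposition 3.3 gives $P_k=\mu(\epsilon/2L)$ for every budget. Every cluster point is then almost surely Clarke stationary however thorough the global search is, and the exponent in (3.2) falls to $n-1$.
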